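# Exact Universal Rates for Interactive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How many yes/no questions, and how much unlabeled data, does it take to learn a concept from an expert? Hanneke, Karbasi, Moran and Velegkas showed that the optimal universal rate, as a function of the number $n$ of queries, is arbitrarily fast, exponential, or arbitrarily slow. Their theorem leaves the exponent undetermined and treats unlabeled data as free. We resolve both points. First, for every concept class and every rate function $R$, we characterize when the error can be kept below $CR(n-c)$, with distribution-dependent $C$ and $c$. The exponential case splits into a continuum of rates $2^{-n/D+o(n)}$, where $D$ is a tree version of VC density that takes every value in $[1,\infty]$. Second, we characterize the unlabeled sample complexity, which they posed as an open problem. With $m$ unlabeled examples the optimal error is zero, exponential in $m$, of order $1/m$, or arbitrarily slow, and both resources can be used optimally at once. Finally, we show that the query rates remain the same in the agnostic setting.

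## 1 Introduction

An interactive learner receives unlabeled examples and obtains information about their labels by questioning an expert. It therefore spends two resources, queries and unlabeled data. We ask how fast its error can decay in each of them when any yes/no question is allowed.

The classical answers are minimax bounds in terms of covering numbers [KMT93]. In such bounds the hard target may change with the budget. The universal framework [BHM+21], which has precursors in active learning [BHW08], fixes the distribution and follows its learning curve. In this framework, Hanneke, Karbasi, Moran and Velegkas [HKMV22] proved a trichotomy. A class with no infinite Littlestone tree admits arbitrarily fast rates, a class with an infinite VCL tree requires arbitrarily slow rates, and every other class has an exponential optimal rate. They listed the unlabeled sample complexity as an open problem.

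**Coarse vs. Exact Rates.** In [HKMV22], a rate $R$ means a bound $CR(cn)$ with distribution-dependent constants. This identifies $2^{-n}$ with $2^{-n/1000}$. Their exponential upper bound has a distribution-dependent exponent, and their lower bound is about $2^{-51.2n}$ for every class. We allow only an additive constant in the number of queries. When $R(n)/R(n+1)$ is bounded, this amounts to asking for error $O(R(n))$.

### 1.1 Main Results

Let $\mathcal X$ be a Polish space and $\mathbb H\subseteq\{0,1\}^{\mathcal X}$ a nonempty measurable class. For a distribution $\mathrm P$ on $\mathcal X\times\{0,1\}$, let $\mathrm{er}(h)=\mathrm P\{(x,y):h(x)\ne y\}$. Call $\mathrm P$ *realizable* if $\inf_{h\in\mathbb H}\mathrm{er}(h)=0$. We write $\hat h_{n,m}$ for a learner's output with at most $n$ queries and $m$ unlabeled examples, and $\hat h_n$ when unlabeled data are unrestricted. Appendix A.1 gives the formal model. The logarithm $\log$ is binary.

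**Definition 1.** A *rate* is a nonincreasing function $R:\mathbb N\to(0,1]$ that tends to zero.

- $\mathbb H$ *attains* $R$ if there is a learner such that, for every realizable $\mathrm P$, there are $C>0$ and $c\in\mathbb N$ with $\mathbb E[\mathrm{er}(\hat h_{n+c})]\le CR(n)$ for all $n$.
- The *exponent* of a learner is $\inf_{\mathrm P}\liminf_{n}-\frac1n\log\mathbb E[\mathrm{er}(\hat h_n)]$, with the infimum over realizable $\mathrm P$.

**Theorem 1.** *For every $\mathbb H$ there is a learner of largest exponent, and this exponent is $1/D(\mathbb H)$ for some $D(\mathbb H)\in\{0\}\cup[1,\infty]$. We have $D(\mathbb H)=0$ if and only if $\mathbb H$ has no infinite Littlestone tree. Every value in $[1,\infty]$ occurs within the exponential case of the trichotomy.*

One family of trees determines both $D(\mathbb H)$ and the whole set of attained rates.

**Definition 2.** An *infinite pattern tree* for $\mathbb H$ is a rooted tree in which every node $v$ carries a tuple $S_v\in\mathcal X^{k_v}$, $k_v\ge1$, and a nonempty set of patterns $F_v\subseteq\{0,1\}^{k_v}$. The node has one child for each $y\in F_v$, and passing to that child imposes the constraint $h(S_v)=y$. The constraints along each finite path from the root must be satisfied by some $h\in\mathbb H$. The root has depth $1$.

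A *gauge* is a function $\Phi:\mathbb N^2\to[1,\infty)$ that is nondecreasing in each argument. An *infinite $\Phi$-tree* is an infinite pattern tree in which every node $v$ of depth $t$ has $|F_v|\ge\Phi(t,k_v)$.

Infinite Littlestone and VCL trees [BHM+21] are the pattern trees with $F_v=\{0,1\}^{k_v}$ and, respectively, $k_v=1$ and $k_v=t$. For a rate $R$, define
$$\nu_R(z)=\min\{n\ge1:R(n)\le1/z\},\qquad \Phi_R(t,k)=2^{\,t+\nu_R(tk)}.$$

**Theorem 2.** *For every $\mathbb H$ the following hold.*

1. *$\mathbb H$ attains a rate $R$ if and only if it has neither an infinite $\Phi_R$-tree nor an infinite VCL tree.*
2. *For $s>0$, $\mathbb H$ attains $2^{-n/s}$ if and only if it has no infinite $tk^s$-tree.*
3. *$D(\mathbb H)=\inf\{s>0:\mathbb H\text{ has no infinite }tk^s\text{-tree}\}$, where $\inf\emptyset=\infty$.*

We turn to unlabeled data. Let $\overline{\mathbb H}$ be the closure of $\mathbb H$ in the product topology. It consists of the functions that agree on each finite set with some member of $\mathbb H$.

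Call $\varepsilon(m)$ *unavoidable* if, for every learner and every sequence of finite budgets $(n_i,m_i)$ with $m_i\to\infty$, some realizable $\mathrm P$ has $\mathbb E[\mathrm{er}(\hat h_{n_i,m_i})]\ge\varepsilon(m_i)$ for infinitely many $i$. The query budgets $n_i$ may grow arbitrarily fast.

**Theorem 3.** *Every $\mathbb H$ falls into exactly one of the following cases. Each upper bound is met by one learner for all realizable $\mathrm P$, with positive constants $C,c,n_0$ depending on $\mathrm P$.*

1. *$\overline{\mathbb H}$ is countable. Then $\mathrm{er}(\hat h_{n,0})=0$ for all $n\ge n_0$.*
2. *$\overline{\mathbb H}$ is uncountable and there is no infinite Littlestone tree. Then label queries suffice for $\mathbb E[\mathrm{er}(\hat h_{n,m})]\le Ce^{-cm}$ for all $n\ge n_0$ and all $m$. Error $4^{-m}/8$ is unavoidable.*
3. *There is an infinite Littlestone tree but no infinite VCL tree. Then error $C(e^{-cn}+1/m)$ is achievable. Moreover, for each rate $R$ that $\mathbb H$ attains, some learner has*
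$$\mathbb E[\mathrm{er}(\hat h_{n+c,m})]\le C\big(R(n)+1/m\big)\quad\text{for all }n,m\ge1.$$
*Error $1/(64m)$ is unavoidable.*
4. *There is an infinite VCL tree. Then every $\varepsilon(m)\to0$ is unavoidable.*

Thus saving queries costs no extra data, and saving data costs no extra queries.

**Corollary 1.** *In case 3, let $R$ be a rate with $R(n)/R(n+1)$ bounded. Error $O(R(n))$ is achievable for all realizable $\mathrm P$ with $n$ queries and $m(n)$ unlabeled examples if and only if $\mathbb H$ has no infinite $\Phi_R$-tree and $m(n)=\Omega(1/R(n))$.*

**Remark 1.** Our lower bounds hold however the answers are produced. Our learners ask only about the labels of their sample, except in case 1, where there is no sample and they ask about the target. The upper bound of case 2 also holds in case 1.

The query rates do not depend on realizability.

**Theorem 4.** *If $\mathbb H$ attains $R$, then there is a learner, asking only about the labels of its sample, such that every distribution $\mathrm P$ has constants $C,c$ with*
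$$\mathbb E[\mathrm{er}(\hat h_{n+c,m})]-\inf_{h\in\mathbb H}\mathrm{er}(h)\le C\big(R(n)+\sqrt{n/m}\big)\quad\text{for all }n,m\ge1.$$
*Consequently, with unrestricted unlabeled data, Theorem 2(1) also characterizes the attainable rates of excess error over all distributions.*

**Comparison with Earlier Work.** Theorems 1–3 contain the trichotomy of [HKMV22]. Without an infinite Littlestone tree, their algorithm uses on the order of $\varepsilon^{-1}\log(1/\varepsilon)$ unlabeled examples to reach error $\varepsilon$. Ours uses $O(\log(1/\varepsilon))$. Later work characterized coarse universal rates for label queries [HKMV24] and for passive agnostic learning [HM26]. Sharma [Sha26] studies unlabeled budgets for learning halfspaces with label queries.

The closest quantitative refinement is [BHM+23]. It shows that the constant in the passive $1/n$ rate is governed by the *VCL dimension*, the supremum of the $d$ for which there is an infinite pattern tree with every $F_v=\{0,1\}^d$. On the minimax side, the exponent of covering numbers is the *VC density* [Ass83], the infimum of the $s$ for which $\mathbb H$ has $O(k^s)$ patterns on any $k$ points. Both quantities bound $D(\mathbb H)$ from above, but both can be infinite while $D(\mathbb H)=1$.

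### 1.2 Examples

Examples 1–4 are verified in Appendix B.5.

**Example 1** (Halfspaces). Affine halfspaces in $\mathbb R^d$ attain $R$ if and only if $R(n)=\Omega(2^{-n/d})$. Their optimal joint rate is $2^{-n/d}+1/m$.

**Example 2** (Fractional exponents). For every real $s\ge1$, some VC class on a countable domain attains $R$ if and only if $R(n)=\Omega(2^{-n/s})$.

**Example 3** (Infinite dimensions). There is a class of infinite VC dimension and infinite VCL dimension that attains exactly the rates $\Omega(2^{-n})$, as thresholds on $\mathbb R$ do.

**Example 4** (No common exponent). The disjoint union of the halfspace classes of all dimensions has no infinite VCL tree, yet $D=\infty$. Here the dependence of the exponent on the distribution cannot be removed.

**Example 5** (Unlabeled data). Thresholds on $\mathbb N$ fall into case 1 of Theorem 3. Indicators of single points of $\mathbb R$ fall into case 2. Both classes admit arbitrarily fast rates in $n$.

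### 1.3 Techniques

**The List Game.** As in [BHM+21, HKMV22], our learners use measurable winning strategies in Gale–Stewart games. The VCL game in those works forbids one pattern on each tuple, which bounds the number of labelings only through Sauer's lemma. In our game the adversary offers a *set* of patterns and the opponent selects one. The patterns that are never selected form a list, and the gauge bounds its length directly. Games in which one player offers a finite set of options have also been used to compute packing dimension [DFSU19].

**Voting Without Labels.** Voting across independent batches comes from [BHM+21], and trying all labelings of a batch appears in [HKMV22, HKLM22]. We prepare all game positions from unlabeled data, so locating a good one costs only a constant number of queries. The exponential-rate learner of [HKMV22] spends half its queries on this step.

## 2 Overview of the Proofs of the Main Results

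Both of our main algorithms set $M=\lfloor m/2\rfloor$ and use two halves $X_1,\dots,X_M$ and $Z_1,\dots,Z_M$ of the sample. For $j\le M$, the *$j$-batches* are the first $N_j=\lfloor M/j\rfloor$ consecutive blocks of length $j$ in the first half.

**Exact Query Rates.** If there is no infinite $\Phi$-tree, each position of the list game assigns a short list of labelings to every tuple. Some positions are *final*, meaning that their lists almost surely contain the true labeling. A *template* is a recipe for building a position from a batch of points. There are countably many templates, and one of them yields a final position with positive probability. The learner tries all templates and gives the $j$-th a $2^{-j}$ share of the possible answer strings. Appendices B.1 and B.2 define the notation of Figure 1.

> **ShortLists.** The input is the sample and a query budget $n$.
>
> 1. For each $j\le M$, let $k_j$ be the largest power of two with $k_j\le M$ and $\Phi_j(j,k_j)\le2^{n-2j}$. Skip $j$ if there is none.
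> 2. Apply the template $\tau_j$ to each $j$-batch, obtaining $N_j$ positions $\pi$ of the game for $\Phi_j$.
> 3. Let $\mathcal L_j$ contain the strings that lie in $L_\pi(Z_1,\dots,Z_{k_j})$ for at least $N_j/j$ of these batches.
> 4. Ask for the index of the longest string in $\bigcup_j\mathcal L_j$ that is a prefix of the label sequence of $Z_1,\dots,Z_M$. Index $0$ means that there is none.
> 5. Run the passive learner of Fact 2 on this labeled prefix. If there is none, return the zero classifier.

*Figure 1: The algorithm for exact query rates.*

For the converse, an infinite tree gives a marginal under which each node has at least twice as many well-separated labelings as the learner has possible outputs. We follow a poorly covered labeling at every node.

**Unlabeled Data.** Without an infinite Littlestone tree, a constant weight of the classifiers in Figure 2 have zero error. Their group is therefore among the heaviest, and a bounded number of labels identifies it. Within this group they outvote the rest, except with exponentially small probability.

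> **HeavyGroups.** The input is the sample and a query budget $n$.
>
> 1. For each $b\le M$, each $b$-batch $S$ and each $y\in\{0,1\}^b$, form the classifier $B_b(S,y)$ of Fact 3. Give it weight $4^{-b}/N_b$.
> 2. Group these classifiers by their values on $Z_1,\dots,Z_M$. Keep the $n$ heaviest groups.
> 3. While at least two groups remain, query the label of a $Z_i$ on which two of them differ. Discard the groups that are wrong there.
> 4. Return the weighted majority vote of the remaining group.

*Figure 2: The algorithm for classes with no infinite Littlestone tree.*

## 3 Conclusion and Future Directions

We have determined the attainable interactive learning curves up to a constant factor in the error and an additive constant in the number of queries, together with the unlabeled data they require. We do not claim that the term $\sqrt{n/m}$ in Theorem 4 is optimal. It would be interesting to replace it by the passive agnostic rates of [HM26]. Exact exponents for label or comparison queries, and efficient implementations, are further directions.

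## A Omitted Details from Section 1

### A.1 The Learning Model

As in [BHM+21, HKMV22], $\mathbb H$ is *measurable* if $\mathbb H=\{h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $h$.

Let $(X_i,Y_i)$ be i.i.d. from $\mathrm P$. A learner sees $X_{1:m}$ and an independent uniform seed $U\in[0,1]$. It adaptively asks $n$ yes/no questions about the labels or the target. On answers $a\in\{0,1\}^n$ it returns $g_{n,m}(U,X_{1:m},a,\cdot)$, where $g_{n,m}$ is universally measurable. We call these $2^n$ classifiers its *candidates*. They depend only on the seed and the unlabeled data. All our lower bounds apply to the expected error of the best candidate.

The unrestricted case is $m=\infty$, which includes the learners of [HKMV22]. Our upper bounds use a finite $m$ fixed in advance. In the realizable case the labels are almost surely the values of the target, so a question about them is a query in the sense of [HKMV22].

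### A.2 Preliminaries

We use three results of [BHM+21].

**Fact 1** (their Theorem B.1). *Consider an infinite game in which the first player moves in Polish spaces and the second in countable sets. Suppose the second player's winning set is coanalytic and finitely decidable, meaning that each win is certified by a finite prefix. Then one of the players has a universally measurable winning strategy.*

**Fact 2** (their Section 5). *If $\mathbb H$ has no infinite VCL tree, there is a universally measurable passive learner whose expected error on $k$ labeled examples is at most $C_{\mathrm P}/k$, for every realizable $\mathrm P$ and every $k$.*

**Fact 3** (their Section 4). *If $\mathbb H$ has no infinite Littlestone tree, there are universally measurable rules $B_b$, mapping $b$ labeled examples to a classifier, such that $\Pr[\mathrm{er}(B_b(X_{1:b},Y_{1:b}))>0]\to0$ for every realizable $\mathrm P$.*

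We also use Sauer's lemma in the following form: a set of more than $(k+1)^d$ patterns in $\{0,1\}^k$ shatters some $d+1$ coordinates.

By compactness, the constraints along an infinite branch of a pattern tree are satisfied by some $f\in\overline{\mathbb H}$. If $f\in\overline{\mathbb H}$ and $X$ has a countably supported law, then the law of $(X,f(X))$ is realizable, since $\mathbb H$ matches $f$ on finite sets of mass arbitrarily close to one. All our hard distributions have this form.

We number the nodes of a pattern tree in breadth-first order. The next lemma abstracts the subtree construction in [HKMV22, Theorem 11].

**Lemma 1** (Thinning). *Let $Q_1,Q_2,\dots$ be properties of pairs $(S,F)$. Suppose that, for each $i$, all sufficiently deep nodes of an infinite pattern tree $T$ satisfy $Q_i$. Then there is an infinite pattern tree whose $i$-th node satisfies $Q_i$ for every $i$.*

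*Proof.* We fill the new tree in breadth-first order. Each vacant place points to a node of $T$, and the first points to the root. Fill place $i$ with a descendant $v$ of the indicated node that satisfies $Q_i$. Give it one vacant child pointing to each child of $v$. The constraints on any finite path of the new tree are among those on a path of $T$. ∎

A node's number is at least its depth. So taking $Q_i$ to be "$|F|\ge\Phi(i,|S|)$" produces an infinite $\Phi$-tree.

## B Exact Query Rates

### B.1 The list game

Fix a gauge $\Phi$ for which $\mathbb H$ has no infinite $\Phi$-tree. In round $t$ the adversary plays a tuple $S_t$ and a nonempty set $F_t\subseteq\{0,1\}^{|S_t|}$. The responder picks $y_t\in F_t$. The responder wins as soon as $|F_t|<\Phi(t,|S_t|)$, or no $h\in\mathbb H$ satisfies $h(S_r)=y_r$ for all $r\le t$.

The adversary's moves form a countable disjoint union of Polish spaces. The responder's moves can be taken to be all finite binary strings, with a string outside $F_t$ read as the first element of $F_t$. Consistency of a finite history is the projection along $\Theta$ of a Borel condition. Hence the responder's winning set is a countable union of coanalytic sets, so it is coanalytic. It is also finitely decidable.

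A winning strategy for the adversary, unfolded over all replies, would be an infinite $\Phi$-tree. By Fact 1, the responder has a universally measurable winning strategy $\sigma$. We view $\sigma$ as a function of the adversary's moves.

A *position* $\pi$ is a finite sequence of adversary moves. If $\pi$ has $t-1$ moves and $S\in\mathcal X^k$, define
$$L_\pi(S)=\{0,1\}^k\setminus\big\{\sigma(\pi,(S,F)):F\subseteq\{0,1\}^k,\ |F|\ge\Phi(t,k)\big\}.$$
Only finitely many sets $F$ are involved, so this list is universally measurable in $(\pi,S)$.

**Lemma 2.** $|L_\pi(S)|<\Phi(t,k)$.

*Proof.* Otherwise take $F=L_\pi(S)$. The reply $\sigma(\pi,(S,F))$ belongs to $F$, but it is excluded from $L_\pi(S)$ by definition. ∎

Call $\pi$ *final* for $\mathrm P$ if $\Pr[Y_{1:k}\in L_\pi(X_{1:k})]=1$ for every $k$. A *template* $\tau$ is a finite sequence of pairs $(I_r,F_r)$, where $I_r$ is a finite tuple of positive integers and $\emptyset\ne F_r\subseteq\{0,1\}^{|I_r|}$. Replacing each index $i$ by a point $x_i$ gives a position $\tau(x_1,x_2,\dots)$. There are countably many templates.

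**Lemma 3.** *For every realizable $\mathrm P$ there is a template $\tau$ such that $\tau(X_1,X_2,\dots)$ is final with positive probability.*

*Proof.* Cut the labeled stream into consecutive blocks of predetermined lengths, with every length occurring infinitely often. Start from the empty position and process the blocks in order. If the current block $(S,y)$ has $y\notin L_\pi(S)$, take the first $F$ with $|F|\ge\Phi(t,|S|)$ and $\sigma(\pi,(S,F))=y$, and append $(S,F)$ to $\pi$. Otherwise leave $\pi$ unchanged.

The probability that no member of $\mathbb H$ fits the first $b$ examples is at most $b\inf_h\mathrm{er}(h)=0$. So almost surely every prefix of the stream is consistent with $\mathbb H$. On this event, infinitely many extensions would give a play in which $\sigma$ never wins. Hence the position almost surely stops changing.

Condition on the first $\ell$ blocks and suppose the current position $\pi$ is not final. Then for some $k$, each later block of length $k$ independently has the same positive probability of satisfying $y\notin L_\pi(S)$. So the position almost surely changes again. This holds for every $\ell$, so the limiting position is almost surely final. It arises from one of countably many templates, and one of these must occur with positive probability. ∎

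### B.2 Learning from short lists

**Theorem 5.** *Suppose $\mathbb H$ has no infinite VCL tree. Let $\mathcal F$ be a nonempty countable family of gauges, and suppose $\mathbb H$ has no infinite $\Phi$-tree for any $\Phi\in\mathcal F$. Then there is a learner with the following property. For every $\Phi\in\mathcal F$ and every realizable $\mathrm P$, there are $j\in\mathbb N$ and $C$ such that, for all $n,m,k\ge1$,*
$$\Phi(j,k)\le2^{n-2j}\quad\Longrightarrow\quad\mathbb E[\mathrm{er}(\hat h_{n,m})]\le C\Big(\frac1k+\frac1m\Big).$$

*Proof.* Fix a sequence $(\Phi_j,\tau_j)_{j\ge1}$ in which every pair of a gauge from $\mathcal F$ and a template occurs infinitely often. By inserting pairs with the empty template, we can ensure that $\tau_j$ has fewer than $j$ moves and uses only indices up to $j$. Run the algorithm of Figure 1.

We first check the query budget. By Lemma 2, each list in Step 3 has at most $\Phi_j(j,k_j)\le2^{n-2j}$ elements. Counting votes gives $|\mathcal L_j|\le j2^{n-2j}\le2^{n-j}$. The finite union of the $\mathcal L_j$ thus has at most $2^n-1$ elements, and $n$ queries reveal the index in Step 4.

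Now fix $\Phi$ and $\mathrm P$. Let $\tau$ be the template from Lemma 3, with success probability $p>0$. Choose $j\ge2/p$ with $(\Phi_j,\tau_j)=(\Phi,\tau)$. By enlarging $C$, we may assume $M\ge j$. If $\Phi(j,k)\le2^{n-2j}$, then $k_j$ is defined and $k_j\ge\min(k,M)/2$.

By Hoeffding's inequality, at least $N_j/j$ of the $j$-batches give final positions, except with probability $e^{-2N_j/j^2}$. The batches are independent of the second half of the sample. So outside this exceptional event, $\mathcal L_j$ almost surely contains the true labeling of $Z_{1:k_j}$. The learner then obtains a correctly labeled prefix whose length is a power of two in $[k_j,M]$.

Let $A_\ell$ be the passive learner's output on the first $\ell$ labeled examples of the second half. We bound the error of the selected output by the sum of the errors over all possible lengths. By Fact 2,
$$\mathbb E[\mathrm{er}(\hat h_{n,m})]\le e^{-2N_j/j^2}+\sum_{r:\,k_j\le2^r\le M}\mathbb E[\mathrm{er}(A_{2^r})]\le e^{-2N_j/j^2}+\frac{4C_{\mathrm P}}{\min(k,M)}.$$
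Since $j$ is fixed, the first term is $O(1/m)$. ∎

**Corollary 2.** *Suppose $\mathbb H$ has no infinite VCL tree.*

1. *If $\mathbb H$ has no infinite $\Phi_R$-tree, then some learner has $\mathbb E[\mathrm{er}(\hat h_{n+c,m})]\le C(R(n)+1/m)$. In particular, $\mathbb H$ attains $R$.*
2. *Some learner has $\mathbb E[\mathrm{er}(\hat h_{n,m})]\le C(e^{-cn}+1/m)$.*

*Proof.* (1) Apply Theorem 5 to $\Phi_R$ and put $c=3j$. If $R(n)>1/j$, the bound is trivial for $C\ge j$. Otherwise let $k=\lfloor1/(jR(n))\rfloor$. Then $\nu_R(jk)\le n$, so $\Phi_R(j,k)\le2^{n+j}=2^{(n+c)-2j}$. Also $1/k\le2jR(n)$, which gives the bound. To attain $R$, use $\lceil1/R(n)\rceil$ unlabeled examples at query budget $n$.

(2) In a $(k+1)^t$-tree, the patterns at each node of depth $t$ shatter $t$ coordinates. Keeping these coordinates, and one child for each of their labelings, gives a VCL tree. So Theorem 5 applies to the gauge $(k+1)^t$. For large $n$, take $k=\lfloor2^{n/j-2}\rfloor-1$. ∎

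### B.3 An infinite tree rules out the rate

Call a node *$\gamma$-separated* if any two of its patterns differ in at least a $\gamma$ fraction of the coordinates.

**Lemma 4.** *Suppose the $i$-th node $(S_i,F_i)$ of an infinite pattern tree is $\gamma_i$-separated, and let $\mu=\sum_i2^{-i}\mathrm{Unif}(S_i)$. For each $i$, let $\mathcal G_i$ be a random nonempty collection of at most $|F_i|/2$ classifiers. Then some realizable $\mathrm P$ with marginal $\mu$ satisfies*
$$\mathbb E\Big[\min_{g\in\mathcal G_i}\mathrm{er}(g)\Big]\ge2^{-i-2}\gamma_i\quad\text{for infinitely many }i.$$

*Proof.* Say that $g$ *covers* $y\in F_i$ if $g(S_i)$ and $y$ differ in less than a $\gamma_i/2$ fraction of the coordinates. Each $g$ covers at most one pattern. By averaging, some fixed $y_i\in F_i$ is covered by no member of $\mathcal G_i$ with probability at least $1/2$.

Follow the branch that leaves each visited node $i$ through $y_i$. Label $\mu$ by a member of $\overline{\mathbb H}$ consistent with this branch. For each visited $i$, with probability at least $1/2$, all members of $\mathcal G_i$ have error at least $2^{-i}\gamma_i/2$. ∎

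**Lemma 5.** *If $\mathbb H$ has an infinite VCL tree, then for any numbers $a_i$ it has an infinite pattern tree whose $i$-th node is $\frac14$-separated and has at least $a_i$ patterns.*

*Proof.* At each node of depth $t$, keep a maximal $\frac14$-separated subset of $\{0,1\}^t$. The Hamming balls of radius $t/4$ around its elements cover the cube. Each ball has uniform measure at most $e^{-t/8}$, so the subset has at least $e^{t/8}$ elements. Apply Lemma 1. ∎

*Proof of Theorem 2(1).* Sufficiency is Corollary 2(1). For necessity, we first find an infinite pattern tree and integers $n_i$ such that the $i$-th node is $4^iR(n_i)$-separated and has at least $2^{n_i+i+2}$ patterns.

If there is an infinite VCL tree, choose $n_i$ with $4^iR(n_i)\le1/4$ and apply Lemma 5. If there is an infinite $\Phi_R$-tree, thin it so that $|F_i|\ge\Phi_R(4^i,|S_i|)$, and put $n_i=\nu_R(4^i|S_i|)$. Then $|F_i|\ge2^{n_i+4^i}\ge2^{n_i+i+2}$. Distinct patterns differ in at least a fraction $1/|S_i|\ge4^iR(n_i)$ of the coordinates.

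Run any learner on the marginal $\mu$ of Lemma 4. Let $\mathcal G_i$ consist of its candidates for all query budgets up to $n_i+i$. There are fewer than $2^{n_i+i+1}\le|F_i|/2$ of them, and their law does not depend on the target. Lemma 4 gives a realizable $\mathrm P$ such that, for infinitely many $i$ and all $c\le i$,
$$\mathbb E[\mathrm{er}(\hat h_{n_i+c})]\ge2^{i-2}R(n_i).$$
So no constants $C,c$ work for this $\mathrm P$. ∎

### B.4 The optimal exponent

*Proof of Theorem 2(2).* For $R(n)=2^{-n/s}$ and $z\ge1$ we have $z^s\le2^{\nu_R(z)}\le2z^s$. Hence
$$tk^s\le\Phi_R(t,k)\le2^{t+1}t^sk^s.$$
By Lemma 1, an infinite $tk^s$-tree exists if and only if an infinite $\Phi_R$-tree does. An infinite VCL tree can also be thinned to a $tk^s$-tree, since $2^k/k^s\to\infty$. The claim follows from Theorem 2(1). ∎

From now on, $D(\mathbb H)$ denotes the infimum in Theorem 2(3). If $\mathbb H$ has at most $Kk^s$ patterns on any $k$ points, a $tk^s$-tree has no node deeper than $K$. So $D(\mathbb H)$ is at most the VC density. For an integer $d\ge1$, the nodes deeper than $2^d$ in a $tk^d$-tree shatter $d+1$ coordinates. So VCL dimension $d$ implies $D(\mathbb H)\le d$.

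For lower bounds on $D$, call $\mathbb H$ *$s$-splitting* if there are $\kappa>0$ and a nonempty family $\mathcal V$ of nonempty subclasses with the following property. For each $V\in\mathcal V$ and all sufficiently large $k$, some $S\in\mathcal X^k$ has at least $\kappa k^s$ patterns $y$ for which $\{h\in V:h(S)=y\}$ includes a member of $\mathcal V$ as a subset.

**Lemma 6.** *If $\mathbb H$ is $s$-splitting, then every rate it attains is $\Omega(2^{-n/s})$. In particular, $D(\mathbb H)\ge s$.*

*Proof.* Suppose $\liminf_n2^{n/s}R(n)=0$. We build an infinite $\Phi_R$-tree, maintaining at each node a class $V\in\mathcal V$ that satisfies all earlier constraints.

At depth $t$, choose $n$ and put $k=\lfloor1/(tR(n))\rfloor$. We can take $n$ so large, and $2^{n/s}R(n)$ so small, that the splitting property applies to $V$ and $k$, and $\kappa k^s\ge2^{n+t}$. Since $\nu_R(tk)\le n$, we get at least $\Phi_R(t,k)$ children, each with its own member of $\mathcal V$. Theorem 2(1) shows that $R$ is not attained. The bound on $D$ follows from Theorem 2(2). ∎

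**Lemma 7.** *If $\mathbb H$ has an infinite Littlestone tree, then it is $1$-splitting. Otherwise $D(\mathbb H)=0$.*

*Proof.* Let $\mathcal V$ consist of the subclasses that have an infinite Littlestone tree. If $V_0\cup V_1\in\mathcal V$, then $V_0$ or $V_1$ is in $\mathcal V$. Indeed, either $V_0$ realizes every finite path of the tree, or it misses some path, and then $V_1$ realizes all extensions of that path. The same follows for finite unions.

Given $V\in\mathcal V$ and $k\ge2$, choose $\ell$ with $k/2<2^\ell\le k$. Let $S$ list the points in the top $\ell$ levels of a tree for $V$, padded to length $k$. Each of the $2^\ell$ paths through these levels defines a subclass in $\mathcal V$. Partition that subclass by the pattern on $S$ and select a part that is in $\mathcal V$. Distinct paths give distinct patterns, so $\kappa=1/2$ works.

For the second claim, every non-root node of a $tk^s$-tree has two patterns that differ at some coordinate. Keeping only that coordinate and those two children, starting from a node of depth $2$, gives an infinite Littlestone tree. ∎

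*Proof of Theorems 1 and 2(3).* If $0<s<D(\mathbb H)$, then $2^{-n/s}$ is not attained, so every learner has exponent at most $1/s$. Thus no exponent exceeds $1/D(\mathbb H)$. Exponents are nonnegative, so this settles the case $D(\mathbb H)=\infty$.

If $D(\mathbb H)<\infty$, there is no infinite VCL tree, and no infinite $tk^s$-tree for any $s>D(\mathbb H)$. Apply Theorem 5 to these gauges for rational $s$, with $m=2^{n^2}$. For each $s$ and $\mathrm P$, the choice $k=\lfloor(2^{n-2j}/j)^{1/s}\rfloor$ gives error $O(2^{-n/s})$. This one learner therefore has exponent $1/D(\mathbb H)$.

The claims about the possible values of $D$ follow from Lemmas 6 and 7 and Examples 2 and 4. ∎

### B.5 Verification of the examples

By Theorem 2(2) and Lemma 6, an $s$-splitting class with $O(k^s)$ patterns on any $k$ points attains exactly the rates $\Omega(2^{-n/s})$.

**Example 1.** Halfspaces have $O(k^d)$ patterns [Cov65]. Parametrize the halfspaces lying below the graph of an affine function on $\mathbb R^{d-1}$ by the heights of the graph over $d$ affinely independent points. Let $\mathcal V$ correspond to the nonempty open boxes of heights. Given a box, place $\lfloor k/d\rfloor$ points in each of its $d$ height intervals, on the corresponding vertical lines, and pad to length $k$. This produces $(\lfloor k/d\rfloor+1)^d\ge(k/d)^d$ open sub-boxes with distinct patterns. So the class is $d$-splitting.

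**Branch classes.** Given nonempty sets $E_t\subseteq\{0,1\}^{b_t}$, form the tree in which each node of depth $t$ has $b_t$ fresh points and pattern set $E_t$. Each infinite branch defines a concept, equal to the selected patterns on the branch and zero elsewhere. This class is measurable, since evaluation at each point is continuous on the compact space of branches.

Suppose $s\ge1$ and every $E_t$ has at most $Kk^s$ traces on any $k\ge1$ coordinates. Consider $k$ points, of which $q_v$ lie in node $v$. A nonzero trace is determined by the last node $v$ on the branch with $q_v>0$, together with the trace within $v$. So the class has at most $1+\sum_vKq_v^s\le1+Kk^s$ traces.

**Example 2.** We use a random construction of the kind used for fractional densities in [BK84]. Put $r=\lfloor s\rfloor+1$ and $K=\max\{e^2,1/(r-s)\}$. Select each $r$-subset of $\{1,\dots,N\}$ independently with probability $N^{s-r}$. With probability tending to one, at least $N^s/(2r^r)$ sets are selected. By the Chernoff and union bounds, the probability that some $k$-set contains $Kk^s$ or more selected sets is at most
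$$\Big(\frac{eN}k\Big)^k\Big(\frac eK\Big(\frac kN\Big)^{r-s}\Big)^{Kk^s}\le e^{-(K-1)k}.$$
These bounds sum over $k$ to less than $1/2$. So for every $N$ above some $N_0$, there is a family of at least $N^s/(2r^r)$ sets with at most $(k+1)^{r-1}+Kk^s=O(k^s)$ traces on any $k$ points.

Take the branch class whose nodes of depth $t$ use this family with $N=N_0+t$. It has $O(k^s)$ patterns. It is $s$-splitting, with $\mathcal V$ consisting of the sets of branches through a given node, because every node has descendants of all sufficiently large sizes.

**Example 3.** Let $\mathbb H_d$ be the branch class with $E_t=\{0,1\}^d$. It has at most $1+2^dk$ patterns on $k$ points. Take the union of the $\mathbb H_d$ on disjoint domains, extending each concept by zero. The VC and VCL dimensions are infinite.

In a $tk$-tree, a node of depth $2$ has a pattern containing a $1$. This pattern determines $d$, so the tree cannot continue below it past depth $2^d+1$. Hence $2^{-n}$ is attained. Lemmas 6 and 7 give the converse.

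**Example 4.** Again extend concepts by zero. The label $1$ at the root of a VCL tree leaves only halfspaces of one dimension, which have finite VC dimension. So there is no infinite VCL tree. Example 1 gives $D\ge d$ for every $d$.

## C Unlabeled Sample Complexity

We prove Theorem 3. An infinite VCL tree yields an infinite Littlestone tree, and the branches of the latter give uncountably many members of $\overline{\mathbb H}$. So the four cases are exclusive and exhaustive. The upper bounds in case 3 follow from Corollary 2 and Theorem 2(1).

### C.1 A countable closure needs no data

Choose a countable set $Q\subseteq\mathcal X$ that separates the members of $\overline{\mathbb H}$. Given a realizable $\mathrm P$, take $h_\ell\in\mathbb H$ with $\mathrm{er}(h_\ell)\to0$, and pass to a subsequence that converges on $Q$. Its cluster points in the compact space $\overline{\mathbb H}$ agree on $Q$, so there is only one. Thus the subsequence converges pointwise to a Borel function $f\in\overline{\mathbb H}$, and $\mathrm{er}(f)=0$ by dominated convergence.

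List the Borel members of $\overline{\mathbb H}$ as $f_1,f_2,\dots$. The learner asks, for $i\le n$, whether $f_i$ has zero error, and returns the first that does. In the formalism of [HKMV22], the preceding paragraph lets us take these functions as the set of possible targets, and the question is whether $f_i$ is the target. ∎

### C.2 Exponential rates with boundedly many labels

Suppose there is no infinite Littlestone tree, and run the algorithm of Figure 2. Each query discards at least one group and retains at least one, so the budget suffices. The total weight is at most $\sum_b2^{-b}=1$.

Fix a realizable $\mathrm P$. By Fact 3, choose $b_0$ such that $B_{b_0}(X_{1:b_0},Y_{1:b_0})$ has zero error with probability at least $1/2$. Put $w=4^{-b_0-1}$. Assume $n\ge1/w$ and, by enlarging $C$, that $M\ge b_0$.

For $\eta>0$, let $W_0$ be the total weight of the classifiers with zero error, and $W_1$ the weight of those with error in $(0,\eta]$. Let $W_2$ be the weight of those that have error above $\eta$ but label all of $Z_{1:M}$ correctly.

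The true labeling of each batch is among those tried, so $\mathbb E W_0\ge2w$. Also,
$$\mathbb E W_1\le\sum_{b\ge1}4^{-b}\sum_{y\in\{0,1\}^b}\Pr\big[0<\mathrm{er}(B_b(X_{1:b},y))\le\eta\big].$$
The right side does not depend on $M$, and it tends to zero as $\eta\downarrow0$ by dominated convergence. Fix $\eta$ so that it is at most $w/4$.

Changing one $X_i$ affects at most one batch of each size. Since $N_b\ge M/(2b)$, it changes $W_0$ and $W_1$ by at most $\sum_b2^{-b}\cdot2b/M=4/M$. McDiarmid's inequality gives
$$\Pr[W_0\le w]+\Pr[W_1\ge w/2]\le2e^{-w^2M/128}.$$
The two halves of the sample are independent, so $\mathbb EW_2\le e^{-\eta M}$. By Markov's inequality, $\Pr[W_2\ge w/2]\le(2/w)e^{-\eta M}$.

Suppose none of these three events occurs. Almost surely, the group that labels $Z_{1:M}$ correctly contains all the zero-error classifiers, so its weight exceeds $w$. Fewer than $1/w$ groups are this heavy. Hence it is kept in Step 2, and it survives every query. Within it, the zero-error classifiers have weight $W_0>w>W_1+W_2$, so the majority vote has zero error. The expected error is therefore at most $Ce^{-cm}$. ∎

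### C.3 More queries cannot replace unlabeled data

Fix a learner and finite budgets $(n_i,m_i)$ with $m_i\to\infty$. We may pass to subsequences.

**Case 2.** We first show that the restriction of $\overline{\mathbb H}$ to any countable set $Q$ is countable. An uncountable set of binary functions on $Q$ splits at some point into two uncountable sets. If it did not, removing the countable side at every point would remove countably many functions and leave at most one. Repeated splitting would give an infinite Littlestone tree, which is excluded.

Assume $m_i\ge i$ and fix $z\in\mathcal X$. Let $G_i(U,x)$ be the vector of values at $x$ of all candidates for budgets $(n_i,m_i)$, when the sample is $(z,\dots,z)$. Define the pseudometric
$$\rho_i(x,x')=\Pr[G_i(U,x)\ne G_i(U,x')].$$
It is separable, because the measurable maps from $[0,1]$ to a finite set form a separable space under this distance. So there is a map $q_i:\mathcal X\to\mathcal X$ with countable range such that $\rho_i(x,q_i(x))\le1/2$ for all $x$.

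A function $f\in\overline{\mathbb H}$ with $f=f\circ q_i$ is determined by its restriction to that range. There are therefore only countably many such functions for each $i$. Since $\overline{\mathbb H}$ is uncountable, some $f\in\overline{\mathbb H}$ has, for every $i$, a point $x_i$ with $f(x_i)\ne f(q_i(x_i))$. Use $f$ to label the marginal
$$\tfrac12\delta_z+\sum_{i\ge1}2^{-i-2}\big(\delta_{x_i}+\delta_{q_i(x_i)}\big).$$
With probability at least $2^{-m_i}/2$, the sample is $(z,\dots,z)$ and each candidate gives $x_i$ and $q_i(x_i)$ the same label. Every candidate then has error at least $2^{-i-2}$. The expected error is at least $2^{-m_i-i-3}\ge4^{-m_i}/8$.

**Case 3.** We adapt the random-branch argument of [BHM+21], spreading the unseen mass over a long stretch of the branch. Assume $m_1\ge1$ and $m_{i+1}\ge2m_i$. Put $p_i=1/(4m_i)$ for $i\ge1$, and $p_0=1-\sum_{i\ge1}p_i\ge1/2$.

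We construct a branch of an infinite Littlestone tree in consecutive blocks $J_0,J_1,\dots$. The block $J_0$ is the root, labeled $0$. For $i\ge1$, the block $J_i$ has $\ell_i=8(n_i+1)$ nodes. The marginal will be $\sum_ip_i\mathrm{Unif}(J_i)$, labeled according to the branch.

Suppose $J_0,\dots,J_{i-1}$ and their labels are fixed. Draw the learner's $2^{n_i}$ candidates using $m_i$ examples from the normalization of $\sum_{r<i}p_r\mathrm{Unif}(J_r)$. Independently, extend the branch by $\ell_i$ fair random bits. Each new point is determined by the earlier bits, and its label is a fresh bit. So the number of mistakes of a fixed classifier on the extension is $\mathrm{Bin}(\ell_i,1/2)$. The probability that some candidate makes at most $\ell_i/4$ mistakes is at most $2^{n_i}e^{-\ell_i/8}\le1/2$. By averaging, we can fix $J_i$ and its labels so that, with probability at least $1/2$, every candidate errs on more than a quarter of $J_i$.

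Under the resulting distribution, all $m_i$ examples come from the components $r<i$ with probability at least $1-m_i\sum_{r\ge i}p_r\ge1/2$. Conditionally on this event, the candidates have the law used above. The expected error is thus at least $\frac12\cdot\frac12\cdot\frac{p_i}4=\frac1{64m_i}$.

**Case 4.** Pass to a subsequence with $\varepsilon(m_i)\le2^{-i-4}$. Apply Lemma 5 with $a_i=2^{n_i+1}$. Then apply Lemma 4 with $\gamma_i=1/4$, taking $\mathcal G_i$ to be the candidates for budgets $(n_i,m_i)$. This completes the proof of Theorem 3. ∎

*Proof of Corollary 1.* Sufficiency follows from Corollary 2(1), since $R(n-c)=O(R(n))$. The tree condition is necessary by Theorem 2(1). Suppose $m(n)R(n)\to0$ along a subsequence. Regard the learner as receiving $m'(n)=\max\{m(n),\lceil R(n)^{-1/2}\rceil\}$ examples and ignoring the surplus. Along the subsequence, $m'(n)\to\infty$ and $m'(n)R(n)\to0$. The unavoidable error $1/(64m'(n))$ is then not $O(R(n))$. ∎

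## D Agnostic Rates

The following compactness argument belongs to the theory of Glivenko–Cantelli classes [Tal87, vH13]. We include a proof for completeness.

**Lemma 8.** *Suppose $\mathbb H$ has no infinite VCL tree. For every $\mathrm P$ there is a measurable $f:\mathcal X\to\{0,1\}$ such that $\mathrm{er}(f)=\inf_{h\in\mathbb H}\mathrm{er}(h)$ and the law of $(X,f(X))$ is realizable.*

*Proof.* Let $\mu$ be the marginal, and take $h_\ell\in\mathbb H$ whose errors approach the infimum. Pass to a subsequence that converges weakly in $L^2(\mu)$ to a function $f$ with values in $[0,1]$. Suppose $A=\{0<f<1\}$ has positive measure.

Fix $y\in\{0,1\}^d$. The functions $\prod_i\mathbb 1[h_\ell(x_i)=y_i]$ converge weakly in $L^2(\mu^d)$ to $\prod_if(x_i)^{y_i}(1-f(x_i))^{1-y_i}$. This follows by testing against product functions, whose span is dense. The limit is positive on $A^d$. Hence the subset of $A^d$ on which no $h_\ell$ realizes $y$ is null.

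It follows that every finite prefix of an i.i.d. sequence from $\mu(\cdot\mid A)$ is almost surely shattered. Placing the next $t$ points of such a sequence at all nodes of depth $t$ gives an infinite VCL tree, a contradiction.

So we may take $f$ to be binary. Weak convergence now gives
$$\mu(h_\ell\ne f)=\int\big(h_\ell(1-f)+(1-h_\ell)f\big)\,d\mu\longrightarrow0,$$
which proves both claims. ∎

*Proof of Theorem 4.* We use the reduction pattern of [HKLM22]: generate candidates from unlabeled data, then validate them. By Theorem 2(1), both Corollary 2(1) and Lemma 8 apply. We may assume $m\ge2$, and we put $M=\lfloor m/2\rfloor$.

Given a query budget $q$, form the $2^q$ candidates of the learner of Corollary 2(1) from the first $M$ unlabeled examples. Ask for the $q$-bit index of a candidate that makes the fewest mistakes on the next $M$ examples, and return that candidate.

Let $f$ be as in Lemma 8. The candidates have the same law under $\mathrm P$ as under the realizable law of $(X,f(X))$. Let $C,c$ be the constants for that law, and take $q=n+c$. Then
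$$\mathbb E\Big[\min_g\mathrm{er}(g)\Big]-\mathrm{er}(f)\le\mathbb E\Big[\min_g\mu(g\ne f)\Big]\le C\big(R(n)+1/M\big),$$
where $g$ ranges over the candidates. Conditionally on the candidates, Hoeffding's maximal inequality shows that the selection step adds at most $\sqrt{q\ln2/(2M)}$ to the expected error. Enlarging $C$ gives the stated bound.

Using $\lceil q/R(q)^2\rceil$ unlabeled examples at query budget $q$ therefore attains $R$ for the excess error. The converse holds because realizable distributions are a special case, and the lower bound in Theorem 2(1) holds however the answers are produced. ∎
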